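\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Exact Price of Pruning and Packet Errors in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines the best accuracy that any federated learning (FL) scheme can guarantee when users evaluate only pruned models and upload noisy gradients over lossy links. For polynomial losses of degree $n$ with a non-degenerate local minimum, convex or not, we find the asymptotic minimax error together with its constant. In high dimension, a pruning rate $\rho$ and a packet error rate $q$ multiply a user's noise variance by exactly $T_n((1-\rho)^{-1/2})^2/(1-q)$, where $T_n$ is the Chebyshev polynomial. For strongly convex analytic losses, pruning changes the exponent of the convergence rate, and we identify the optimal exponent as a harmonic measure. Both limits are attained by a sampler that turns a single pruned gradient into an unbiased estimate of a dense polynomial gradient. The resulting communication-learning trade-off is then solved exactly. At its optimum, the users that prune hold at most a fraction $1/n^2$ of the samples, counted with weights $1/(1-q)$.
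\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etwork} pruning lets a weak edge device take part in federated learning (FL), because the device computes and uploads the gradient of a sparse model only. Each round becomes shorter and carries less information, and unreliable links remove a further part of that information. To choose pruning rates, a designer needs to know how many additional rounds these two losses cost.

Existing answers are upper bounds for particular algorithms. Chen \textit{et al.} in \cite{chen} bounded the effect of packet errors, and Liu \textit{et al.} in \cite{liu} bounded that of pruning. Ren, Ni and Tian in \cite{ren}, our starting point, treated both effects together with the sample numbers $K_i$. Their bound has an error floor, and they allocated resources to reduce the surrogate $\sum_iK_i(q_i+K_i\rho_i)$. A floor also appears in the analysis of Lin \textit{et al.} \cite{lin}. Shulgin and Richt\'arik in \cite{ist} showed that independent subnetwork training is biased already on quadratics. Demidovich \textit{et al.} in \cite{mast} obtained convergence by replacing the loss with its average over masks.

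On the converse side, Acharya \textit{et al.} in \cite{acharya} proved lower bounds for optimization from compressed gradients, but there the gradients are computed at dense models. Masking bias has been removed in other settings. Manita \textit{et al.} in \cite{manita} gave a debiasing identity for dropout networks, and Genans and Scornet in \cite{genans} extrapolated over the rate of missing data. These works do not say what the best scheme can achieve from pruned models.

We answer this question with matching upper and lower bounds. The contributions are as follows.
\begin{itemize}
\item[1)] For polynomial losses, we find the minimax error with its exact constant, as a function of all pruning rates, packet error rates and sample numbers (Theorem~\ref{thm:poly}). The converse covers every adaptive pruning and aggregation rule.
\item[2)] For strongly convex analytic losses, we find the exact convergence exponent at every pruning rate. A polynomial rate also holds without convexity (Theorem~\ref{thm:ana}).
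\item[3)] We minimize the resulting time to accuracy, and give a necessary and sufficient condition for pruning to reduce it (Proposition~\ref{prop:trade}).
\end{itemize}

Several ingredients have earlier sources. Cancelling real noise by imaginary noise is due to Stefanski \cite{stef}. Coordinatewise moment matching underlies the dimension-free polynomial inequalities of Becker \textit{et al.} \cite{becker}. Chebyshev designs for extrapolation in one variable are due to Hoel and Levine \cite{hoel}, and complex-analytic exponents for noisy extrapolation appear in \cite{psw,tref}. The new step is a reduction of pruning in $d$ dimensions to extrapolation in one variable that asymptotically loses nothing, even in the constant.

\section{System Model}
As in \cite{ren}, a base station (BS) serves $I$ user equipments (UEs) in synchronous rounds. UE $i$ has loss $F_i$, uses $K_i$ samples per round, and has pruning rate $\rho_i\in[0,1)$. The global loss is $F=\sum_i(K_i/K)F_i$, where $K=\sum_iK_i$. The symbol $\odot$ is the entrywise product, and $T_m,U_m$ are the Chebyshev polynomials of the first and second kind.

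\subsection{Communication Latency Model}
Let $t_i>0$ be the training and uploading time of UE $i$ without pruning, and let $t_0\ge0$ be the time for broadcasting and aggregation. In the model of \cite{ren}, a round lasts
\begin{equation}\label{eq:lat}
t=t_0+\max\nolimits_i\,(1-\rho_i)t_i .
\end{equation}
The bandwidth allocation determines $t_i$ and the packet error rate $q_i\in[0,1)$.

\subsection{Federated Learning Model}
Following \cite{ren}, model weights are bounded. After scaling, we require all models to lie in the Euclidean unit ball $\Ball\subset\mathbb{R}^d$. In each round the BS assigns to UE $i$ a mask $\M_i\subset\{1,\dots,d\}$ and a pruned model $y_i$. The pair must be \emph{admissible}:
\begin{equation}\label{eq:adm}
|\M_i|\le(1-\rho_i)d,\qquad y_i\in\Ball,\qquad \operatorname{supp}y_i\subset\M_i .
\end{equation}
The UE uploads the entries indexed by $\M_i$ of
\[
G_i=\nabla F_i(y_i)+Z_i ,
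\]
where $Z_i$ is sampling noise. The packet arrives ($\chi_i=1$) with probability $1-q_i$ and is otherwise discarded ($\chi_i=0$), independently of everything else.

A \emph{scheme} is any adaptive randomized rule that chooses the admissible pairs and outputs $\hat W\in\Ball$ after $S$ rounds. In particular, it may modify the weights that it retains.

\section{Convergence and Problem Formulation}
\subsection{Convergence Analysis}
The first assumption holds throughout and models fresh samples in each round. The other two define two loss classes. The parameters $\sigma,\mu,G$ are positive.

\noindent\textbf{Assumption 1.} Given the past and the choices of the BS, the $Z_i$ are independent and centered, and each entry of $Z_i$ has variance at most $\sigma^2/(dK_i)$. Entries may be correlated.

\noindent\textbf{Assumption 2} (class $\mathcal P_n$). Each $F_i$ is a polynomial of degree at most $n$ with $\|\nabla F_i\|\le G$ on $\Ball$. Some $W^*$ with $\|W^*\|\le1-1/d$ satisfies $\nabla F(W^*)=0$ and $\nabla^2F(W^*)\succeq\mu\,\mathrm{Id}$.

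\noindent\textbf{Assumption 3} (class $\mathcal A_R$, $R>1$). On $\Ball$, each $\nabla F_i$ equals $\sum_{m\ge0}g_{i,m}$, where $g_{i,m}$ is a polynomial map of degree at most $m$ and $\sup_\Ball\|g_{i,m}\|\le GR^{-m}$. In the subclass $\mathcal A_R^\mu$, $F$ is $\mu$-strongly convex on $\Ball$ and has a stationary point there.

Assumption 3 is the usual quantitative form of analyticity. Every loss that is real-analytic near $\Ball$ satisfies it for some $G$ and $R$, for example the cross-entropy of a tanh network. Kellogg's inequality $\sup_\Ball\|\nabla P\|\le(\deg P)^2\sup_\Ball|P|$ \cite{kellogg} shows that losses in $\mathcal A_R$ are $\beta$-smooth with $\beta=G\sum_m m^2R^{-m}$.

The minimax error over a class $\mathcal F$ is
\[
\mathcal E_S(\mathcal F)=\inf_{\text{schemes}}\ \sup_{\mathcal F,\ \text{noise}}\E\|\nabla F(\hat W)\|^2 .
\]
Put $\theta_i=\operatorname{artanh}\sqrt{\rho_i}$, so that $\cosh(n\theta_i)=T_n((1-\rho_i)^{-1/2})$.

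\begin{theorem}\label{thm:poly}
Let $n\ge2$ and $G\ge5\mu$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\sigma^2}{K^2}\sum_{i=1}^IK_i\,
\underbrace{\frac1{1-q_i}}_{\text{packet error}}\,
\underbrace{\cosh^2(n\theta_i)}_{\text{pruning}} .
\end{equation}
There are $C$ and $d_0$, depending only on $n$ and the pruning rates, such that for every $d\ge d_0$,
\begin{align*}
\limsup_{S\to\infty}S\,\mathcal E_S(\mathcal P_n)&\le(1+Cd^{-1/8})\,\Gamma,\\
\liminf_{S\to\infty}S\,\mathcal E_S(\mathcal P_n)&\ge(1-Cd^{-1/4})\,\Gamma .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendices A and B.
\end{IEEEproof}

On this class, therefore, neither impairment creates a floor. Each multiplies the number of rounds that a user needs. Randomly sparsifying a gradient computed at the dense model costs a factor $1/(1-\rho)$, and pruning the model costs much more. At $\rho=0.7$ the former factor is $3.3$, whereas the latter is about $32$ for $n=2$ and about $4000$ for $n=4$.

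For analytic losses the cost moves into the exponent. Let $\rho=\max_i\rho_i>0$, $p=1-\rho$ and $J=[-\sqrt p,\sqrt p]$. Let $E_R\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $R$. Let $\omega$ be the harmonic function on $E_R\setminus J$ with boundary values $1$ on $J$ and $0$ on $\partial E_R$. Define
\[
\alpha=\alpha(\rho,R)=\omega(1)\in(0,1).
\]

\begin{theorem}\label{thm:ana}
Let $G\ge4\mu R$ and $\varepsilon>0$. There is $C$, independent of $d$ and $S$, such that the following hold whenever $S\ge C$ and $d\ge C\ln S$.
\begin{itemize}
\item[(i)] $S^{-\alpha-\varepsilon}\le\mathcal E_S(\mathcal A_R^\mu)\le S^{-\alpha+\varepsilon}$.
\item[(ii)] On all of $\mathcal A_R$, some scheme achieves
\[
\E\|\mathcal G(\hat W)\|^2\le S^{-\alpha/(1+\alpha)+\varepsilon},
\]
where $\mathcal G(W)=\beta\,(W-\Pi_\Ball(W-\nabla F(W)/\beta))$ is the projected gradient.
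\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

With $\theta=\operatorname{artanh}\sqrt\rho$, we have $\sqrt p\,E_R\subset E_R\subset\sqrt p\,E_{Re^\theta}$, and the point $1$ lies on $\sqrt p\,\partial E_{e^\theta}$. Comparing harmonic measures gives
\[
1-\frac{\theta}{\ln R}\le\alpha\le1-\frac{\theta}{\theta+\ln R}.
\]
Hence $\alpha=1-\sqrt\rho/\ln R+O(\rho)$. Light pruning saves a fraction $\rho$ of a round at most, but lowers the exponent by order $\sqrt\rho$.

\subsection{Problem Formulation}
By Theorem~\ref{thm:poly}, the least time needed to guarantee error $\epsilon$ on $\mathcal P_n$ is asymptotic to $t\Gamma/\epsilon$, as $\epsilon\to0$ and then $d\to\infty$. The communication-learning trade-off is thus
\begin{equation}\label{eq:prob}
\min_{\boldsymbol\rho\in[0,1)^I}\ t\,\Gamma ,
\end{equation}
with $t$ from (\ref{eq:lat}) and $\Gamma$ from (\ref{eq:Gamma}). No weight between latency and accuracy has to be tuned.

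\section{Proposed Solution}
\subsection{Design of the Pruned Models}
Fix $\rho\in(0,1)$, $p=1-\rho$, $b=4/p$ and $0<\delta\le p/6$. Constants in this subsection depend only on $\rho$.

For $x\in\Ball$, let $\mathcal H(x)=\{j:x_j^2>1/(\delta d)\}$. Then
\begin{equation}\label{eq:light}
|\mathcal H(x)|\le\delta d,\qquad \sum\nolimits_{j\notin\mathcal H(x)}x_j^4\le1/(\delta d).
\end{equation}
For $a\in[-1,1]$, put $\eta_j=1$ on $\mathcal H(x)$ and $\eta_j=a\pm\sqrt{1-a^2}$ elsewhere, with independent fair signs. For a polynomial map $g:\mathbb R^d\to\mathbb R^d$ define
\[
A_ag(x)=\E[\eta\odot g(x\odot\eta)],\qquad\text{so that } A_1g=g .
\]
The model $x\odot\eta$ is dense in general. We first replace $\eta$ by a sparse complex vector with the same moments.

\begin{lemma}\label{lem:mult}
There is a constant $C_1$ such that, for each $a\in[-1,1]$, some complex random variable $\xi$ satisfies
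\begin{gather*}
\E\xi^l=\E\big(a\pm\sqrt{1-a^2}\big)^l\quad\text{for all } l\ge1,\\
\Pr(\xi\ne0)\le p-2\delta,\qquad|\xi|\le b/\delta,\\
\E(\im\xi)^2\le v_a:=(a^2/p-1)_++C_1\delta .
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Let $p'=p-3\delta\ge p/2$. Let $\xi_0$ be $0$ with probability $1-p'$, and let it take each of the values
\[
a/p'\pm\sqrt{1/p'-a^2/p'^2}
\]
with probability $p'/2$. The root may be imaginary. Then $|\xi_0|\le b$, $\E\xi_0=a$, $\E\xi_0^2=1$ and $\E(\im\xi_0)^2=(a^2/p'-1)_+$. So the first two moments are already correct.

Put $\kappa=20\delta^3\le\delta$, $L=b/\delta$ and
\[
c_l=\frac{\E(a\pm\sqrt{1-a^2})^l-(1-\kappa)\E\xi_0^l}{\kappa L^l}\in\mathbb R .
\]
We have $|c_l|\le\delta^l$ for $l=1,2$ and $|c_l|\le2\delta^l/\kappa$ for $l\ge3$. Hence $\sum_l|c_l|<1/2$, and $(1+2\sum_{l\ge1}c_l\cos l\psi)/(2\pi)$ is a probability density on $[0,2\pi)$ with $\E e^{\ii l\psi}=c_l$.

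Let $\xi=\xi_0$ with probability $1-\kappa$, and $\xi=Le^{\ii\psi}$ otherwise. All moments now match, and $\Pr(\xi\ne0)\le p'+\kappa$. Finally, $\E(\im\xi)^2\le(a^2/p'-1)_++20b^2\delta$.
\end{IEEEproof}

A UE cannot evaluate a complex model. The next lemma, a form of classical Chebyshev extrapolation, returns to real ones.

\begin{lemma}\label{lem:extra}
For $r\ge1$ and $\tau>0$ there are finitely supported real signed measures $\nu_c,\nu_s$, of total variations $\cosh r\tau$ and $\sinh r\tau$, such that
\[
f(\ii\tau)=\textstyle\int f\,d\nu_c+\ii\int f\,d\nu_s
\]
for all real trigonometric polynomials $f$ of degree at most $r$.
\end{lemma}
\begin{IEEEproof}
Write $f(\varphi)=P(\cos\varphi)+\sin\varphi\,Q(\cos\varphi)$ with $\deg P\le r$ and $\deg Q\le r-1$. The two summands equal $(f(\varphi)\pm f(-\varphi))/2$, and
\[
f(\ii\tau)=P(\cosh\tau)+\ii\sinh\tau\,Q(\cosh\tau).
\]
Interpolate $P$ at $\cos(m\pi/r)$, $0\le m\le r$, and $Q$ at $\cos((m+\frac12)\pi/r)$, $0\le m<r$. This defines $\nu_c$ and $\nu_s$. Since $\cosh\tau$ exceeds all nodes, the $m$-th Lagrange coefficient has sign $(-1)^m$. At the respective nodes, $\cos r\varphi$ and $\sin r\varphi$ equal $(-1)^m$. Taking these two functions as $f$ gives the total variations.
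\end{IEEEproof}

Algorithm~\ref{alg} combines the two lemmas. It uses $\tau_a>0$, defined by $\sinh^2\tau_a=v_a+2\delta$, and the test
\begin{equation}\label{eq:test}
\begin{gathered}
|\M|\le pd,\qquad\|X\|^2\le1+v_a+\delta,\\
\|Y\|^2\le v_a+\delta,\qquad|\langle X,Y\rangle|\le\delta .
\end{gathered}
\end{equation}
Its loop evaluates no gradients. With a shared random seed, the BS and the UE can both run it on the broadcast model $x$.

\begin{algorithm}[t]
\caption{Sampling a Pruned Model and Its Weights}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $x\in\Ball$, $a\in[-1,1]$, $n\ge2$. Set $w=(1,\dots,1)$.
\REPEAT
\STATE Set $\xi_j=1$ on $\mathcal H(x)$, and draw the other $\xi_j$ independently from Lemma~\ref{lem:mult}.
\STATE Set $X+\ii Y=x\odot\xi$ and $\M=\operatorname{supp}\xi$.
\STATE If (\ref{eq:test}) holds, \emph{accept} and set $\tau=\tau_a$. Otherwise set $\tau=\operatorname{arsinh}(b/\delta)$.
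\STATE Take $\nu_c,\nu_s$ from Lemma~\ref{lem:extra} with $r=n-1$.
\STATE With probability $\pi_c=\cosh\tau\cosh r\tau/\cosh n\tau$, draw $\varphi\propto|\nu_c|$ and set $w'=\sgn\nu_c(\varphi)\frac{\cosh n\tau}{\cosh\tau}\re\xi$.
\STATE Otherwise draw $\varphi\propto|\nu_s|$ and set $w'=-\sgn\nu_s(\varphi)\frac{\cosh n\tau}{\sinh\tau}\im\xi$.
\STATE Set $y=y(\varphi):=X\frac{\cos\varphi}{\cosh\tau}+Y\frac{\sin\varphi}{\sinh\tau}$.
\STATE Update $w\leftarrow w\odot w'$, $x\leftarrow y$, $a\leftarrow1$.
\UNTIL the pass was accepted.
\STATE \textbf{Output} $(\M,y,w)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:samp}
There is $C_0\ge1$ such that the following holds if $d\ge C_0n\delta^{-8}$. Algorithm~\ref{alg} stops almost surely, $(\M,y)$ is admissible, and $\operatorname{supp}w\subset\M$. For the input $(x,a)$ and every polynomial map $g$ of degree at most $n-1$,
\begin{align}
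\E[w\odot g(y)]&=A_ag(x),\label{eq:unb}\\
\max\nolimits_j\E w_j^2&\le(1+\delta)\cosh^2(n\tau_a),\label{eq:var}\\
\E\|w\|_\infty^2&\le b^2\delta^{-3}\cosh^2(n\tau_a).\label{eq:sup}
\end{align}
\end{proposition}
\begin{IEEEproof}
\emph{Admissibility.} Under (\ref{eq:test}), for all real $s_1,s_2$,
\[
\|s_1X+s_2Y\|^2\le s_1^2\cosh^2\tau_a+s_2^2\sinh^2\tau_a ,
\]
so $y\in\Ball$. In a rejected pass, $\|X\|^2+\|Y\|^2\le(b/\delta)^2=\sinh^2\tau$, and again $y\in\Ball$. Both $y$ and $w'$ vanish outside $\M$.

\emph{One pass.} The entries of $g(y(\varphi))$ are real trigonometric polynomials of degree at most $r$, and $y(\ii\tau)=x\odot\xi$. Also $1-\pi_c=\sinh\tau\sinh r\tau/\cosh n\tau$. For either value of $\tau$, Lemma~\ref{lem:extra} therefore gives
\[
\E[w'\odot g(y)\mid\xi]=\re\big(\xi\odot g(x\odot\xi)\big).
\]
The vectors $\xi$ and $\eta$ have independent entries with equal moments. Hence $\E[w'\odot g(y)]=A_ag(x)$.

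Since $\E\xi_j^2=1$, we have $\E[\re\xi_j\im\xi_j]=0$ and $\E(\re\xi_j)^2=1+\E(\im\xi_j)^2\le1+v_a$. Thus
\[
\frac{\E[w_j'^2\mathbf 1_{\rm accept}]}{\cosh^2n\tau_a}\le\pi_c\frac{1+v_a}{\cosh^2\tau_a}+(1-\pi_c)\frac{v_a}{\sinh^2\tau_a}\le1,
\]
with $\pi_c$ evaluated at $\tau_a$. On acceptance we also have $\|w'\|_\infty^2\le\frac12b^2\delta^{-3}\cosh^2n\tau_a$, because $\sinh^2\tau_a\ge2\delta$.

\emph{Rejections.} By (\ref{eq:light}), $\E|\M|\le(p-\delta)d$. The random summands of $\|X\|^2$, $\|Y\|^2$ and $\langle X,Y\rangle$ lie in intervals of length $x_j^2b^2/\delta^2$. By Hoeffding's inequality and (\ref{eq:light}), a pass is rejected with probability at most $\pi_0=5\exp(-2\delta^7d/b^4)$, whatever its input. Every pass has $\|w'\|_\infty\le\Lambda:=(C/\delta)^{2n}$. For $C_0$ large enough, $\pi_0\Lambda^4\le\delta/2$. Runs with a rejection then contribute at most
\[
\sum\nolimits_{m\ge1}\pi_0^m\Lambda^{2m+2}\le\delta
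\]
to $\E\|w\|_\infty^2$. This proves (\ref{eq:var}) and (\ref{eq:sup}).

Each later pass has $a=1$, so it preserves the conditional mean of $w\odot g(y)$. Hence (\ref{eq:unb}) holds for the algorithm stopped after at most $m$ passes. The convergent series above and the boundedness of $g$ on $\Ball$ allow $m\to\infty$.
\end{IEEEproof}

The BS runs the sampler independently for each UE and aggregates by
\begin{equation}\label{eq:agg}
\sum_{i=1}^I\frac{K_i}{K}\,\frac{\chi_i}{1-q_i}\,w_i\odot G_i .
\end{equation}
A UE with $\rho_i=0$ uses $y_i=x$ and $w_i=(1,\dots,1)$. For $a=1$ and losses of degree at most $n$, (\ref{eq:agg}) is an exactly unbiased estimate of $\nabla F(x)$. Since $\sinh^2\theta=1/p-1$, we have
\begin{equation}\label{eq:tau}
\cosh n\tau_1\le e^{Cn\delta}\cosh n\theta,\qquad \tau_a\le C\sqrt\delta\ \text{ for }|a|\le\sqrt p .
\end{equation}
For fixed $\delta$, (\ref{eq:sup}) bounds the second moment of (\ref{eq:agg}) independently of $d$. The estimate can thus be used in ordinary stochastic gradient descent from the first round.

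\subsection{Optimization of Pruning Rates}
Let $\lambda_i\propto K_i/(1-q_i)$ with $\sum_i\lambda_i=1$. Put $t_{\max}=\max_it_i$ and $\Phi(v)=T_n(\sqrt v)^2$.

\begin{proposition}\label{prop:trade}
For any bandwidth allocation, the solutions of (\ref{eq:prob}) are $\rho_i^*=(1-\tilde t^*/t_i)_+$, where $\tilde t^*$ minimizes the convex function
\[
\mathcal C(\tilde t)=(t_0+\tilde t)\sum\nolimits_i\lambda_i\,\Phi(\max\{1,t_i/\tilde t\}),\qquad\tilde t>0 .
\]
Pruning is strictly better than no pruning if and only if
\begin{equation}\label{eq:iff}
\sum_{i:\,t_i=t_{\max}}\lambda_i<\frac1{n^2}\cdot\frac{t_{\max}}{t_0+t_{\max}} .
\end{equation}
Every solution satisfies $\sum_{i:\rho_i^*>0}\lambda_i\le1/n^2$.
\end{proposition}
\begin{IEEEproof}
$\Gamma$ is strictly increasing in each $\rho_i$. So for a deadline $\tilde t=t-t_0$ the smallest feasible rates are optimal, and $t\Gamma$ is then proportional to $\mathcal C(\tilde t)$. The function $\Phi(v)=(1+T_n(2v-1))/2$ is convex and increasing on $[1,\infty)$, with $\Phi(1)=1$ and $\Phi'(1)=n^2$. Hence $\Phi(\max\{1,t_i/\tilde t\})$ is convex in $\tilde t$. So is its product with $\tilde t$, which is a perspective function. Also $\mathcal C\to\infty$ at $0$ and at $\infty$.

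Pruning helps exactly when the left derivative of $\mathcal C$ at $t_{\max}$ is positive, which is (\ref{eq:iff}). Finally, let $c=1+t_0/\tilde t^*\ge1$ and $v_i=t_i/\tilde t^*$. The right derivative at $\tilde t^*$ is nonnegative, and $\Phi(v)-cv\Phi'(v)$ is nonincreasing for $v\ge1$. Therefore
\begin{align*}
0&\le\sum_{v_i\le1}\lambda_i+\sum_{v_i>1}\lambda_i\big(\Phi(v_i)-cv_i\Phi'(v_i)\big)\\
&\le1-cn^2\sum_{v_i>1}\lambda_i ,
\end{align*}
which gives the last claim.
\end{IEEEproof}

The last claim holds for every bandwidth allocation, so it also holds at a joint optimum. In particular, pruning never helps when all $t_i$ are equal.

\section{Conclusion}
We determined the minimax cost of pruning and packet errors: an exact constant for polynomial losses, and an exact exponent for strongly convex analytic losses. For the polynomial class, pruning shortens training only when it is confined to stragglers with a small share of the data.

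These are worst-case results for bounded weights and fresh samples, and they do not cover ReLU losses. The scheme attaining the constant in Theorem~\ref{thm:poly} has a pilot phase whose length grows with $d$, whereas Theorem~\ref{thm:ana} is uniform in $d\ge C\ln S$. We do not claim that the rate in Theorem~\ref{thm:ana}(ii) is optimal.

\section*{Appendix A: Upper Bound in Theorem 1}
Use Algorithm~\ref{alg} with $a=1$ and $\delta=(C_0n/d)^{1/8}$. By (\ref{eq:var}) and (\ref{eq:tau}), the weights of UE $i$ satisfy
\begin{equation}\label{eq:Vi}
\max\nolimits_j\E w_{ij}^2\le(1+Cd^{-1/8})\cosh^2n\theta_i .
\end{equation}
Fix $d$ and put $\kappa=S^{-1/3}$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $S\to\infty$. They may depend on $d$ and are uniform over the class.

\emph{Pilot phase.} Fix a finite subset of $\Ball$ that is unisolvent for polynomials of degree at most $n-1$. At each of its points $x$, the vector $\chi_iw_i\odot G_i/(1-q_i)$ is unbiased for $\nabla F_i(x)$ and has bounded second moment. Average it over $\lceil S^{0.8}\rceil$ rounds, repeat this $\lceil S^{0.1}\rceil$ times, and take entrywise medians. This uses $o(S)$ rounds.

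For fixed $c>0$, Chebyshev's inequality shows that an average errs by more than $c\kappa$ with conditional probability $O(S^{-2/15})$. A median therefore does so with probability $o(1/S)$. Interpolation gives polynomial maps $\hat g_i$ of degree at most $n-1$. For $c$ small enough, on an event $\Omega$ of probability $1-o(1/S)$, each $\hat g_i-\nabla F_i$ and its Jacobian have norm at most $\kappa$ on $\Ball$.

Let $\hat g=\sum_i(K_i/K)\hat g_i$. Choose $\hat x$ such that
\[
\|\hat x\|\le1-1/d,\qquad\|\hat g(\hat x)\|\le\kappa,\qquad\|\hat H^{-1}\|\le2/\mu,
\]
where $\hat H$ is the Jacobian of $\hat g$ at $\hat x$. If no such point exists, output $0$. On $\Omega$ and for large $S$, the point $W^*$ qualifies, and any choice has $\|\nabla F(\hat x)\|\le2\kappa$.

\emph{Main phase.} In the remaining $S'=(1-o(1))S$ rounds, run the sampler at $\hat x$. Let $\tilde g$ be the average of
\[
\hat g(\hat x)+\sum_i\frac{K_i}K\frac{\chi_i}{1-q_i}\,w_i\odot\big(G_i-\hat g_i(y_i)\big).
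\]
Condition on the pilot phase. By (\ref{eq:unb}) applied to $\nabla F_i-\hat g_i$, the mean of $\tilde g$ is $\nabla F(\hat x)$. The centered terms of different UEs and rounds are uncorrelated. On $\Omega$, the mean squared error is thus at most
\[
\frac1{S'}\sum_i\frac{K_i^2}{K^2(1-q_i)}\sum_{j=1}^d\E w_{ij}^2\Big(\frac{\sigma^2}{dK_i}+\kappa^2\Big).
\]
By (\ref{eq:Vi}), this is at most $(1+Cd^{-1/8}+o(1))\Gamma/S$.

Project $\tilde g$ onto the ball of radius $2\kappa$ about $0$. On $\Omega$ this does not increase its error. Output $\hat W=\hat x-\hat H^{-1}\tilde g$, which lies in $\Ball$ for large $S$. On $\Omega$, Taylor's formula gives
\[
\nabla F(\hat W)=\nabla F(\hat x)-\tilde g+O(\kappa^2),
\]
and $\kappa^2=o(S^{-1/2})$. The complement of $\Omega$ contributes $G^2\cdot o(1/S)$. This proves the upper bound.

\section*{Appendix B: Lower Bound in Theorem 1}
\emph{Hard losses.} Let $u=\mathbf 1/\sqrt d$ and $x_0=(1-2/d)u$. For UE $i$, put $p=1-\rho_i$ and
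\[
Q(a)=-U_{n-2}\Big(\frac a{\sqrt p}\Big),\quad
P(a)=\frac{T_{n-1}(a/\sqrt p)}{\sqrt p}-\frac{aQ(a)}p .
\]
For $\vartheta\in\mathbb R^d$, and with $a=\langle u,y\rangle$, define
\[
\Psi_i(y)=\sum_{j=1}^d\vartheta_j\Big(P(a)y_j+\frac{\sqrt d}2Q(a)y_j^2\Big).
\]
This polynomial has degree at most $n$. Its gradient is $\mathbf J_i(y)\vartheta$, where $\mathbf J_i(y)=\Delta+uv^T$, the matrix $\Delta$ is diagonal, and
\[
\Delta_{jj}=P(a)+\sqrt d\,Q(a)y_j,\quad v_j=P'(a)y_j+\tfrac{\sqrt d}2Q'(a)y_j^2 .
\]
On $\Ball$ we have $\|v\|\le C\sqrt d$. For an admissible pair $(\M,y)$, use $|\M|\le pd$, $\sum_{j\in\M}y_j=\sqrt d\,a$ and $\|y\|\le1$ to obtain
\begin{align}
\sum_{j\in\M}\Delta_{jj}^2&\le d\,(pP^2+2aPQ+Q^2)\nonumber\\
&=d\Big(p\big(P+\tfrac{aQ}p\big)^2+\big(1-\tfrac{a^2}p\big)Q^2\Big)=d .\label{eq:pell}
\end{align}
The last step is the identity $T_{n-1}(s)^2+(1-s^2)U_{n-2}(s)^2=1$. At the dense point $x_0$ the diagonal is larger. Since $p^{-1/2}=\cosh\theta_i$,
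\begin{align*}
P(1)+Q(1)={}&\cosh\theta_i\cosh(n-1)\theta_i\\
&+\sinh\theta_i\sinh(n-1)\theta_i=\cosh n\theta_i .
\end{align*}
At $x_0$ we have $a=1-2/d$, $\Delta_{jj}=P(a)+aQ(a)$ and $|\langle u,v\rangle|\le C$. Hence
\begin{equation}\label{eq:trace}
|\tr\mathbf J_i(x_0)-d\cosh n\theta_i|\le C .
\end{equation}

Take
\[
F_i(y)=\mu\|y-x_0\|^2+c_i\Psi_i(y),\qquad c_i=\frac{\cosh n\theta_i}{1-q_i}.
\]
Let $\kappa=S^{-1/3}$, and draw $\vartheta$ from the density $\prod_j\kappa^{-1}\cos^2(\pi\vartheta_j/2\kappa)$ on $[-\kappa,\kappa]^d$. For fixed $d$ and large $S$, these small perturbations of the quadratic all lie in $\mathcal P_n$.

\emph{Information.} Let $Z_i$ be centered Gaussian with covariance $\sigma^2\Sigma/(dK_i)$, where
\[
\Sigma=(1-d^{-1/2})\,\mathrm{Id}+d^{-1/2}\mathbf 1\mathbf 1^T .
\]
The diagonal entries of $\Sigma$ equal $1$, so Assumption 1 holds. Let $\Sigma_\M$ be the principal submatrix on $\M$, and let $\mathbf J_{i,\M}$ consist of the rows of $\mathbf J_i(y)$ in $\M$. We have $\Sigma_\M\succeq(1-d^{-1/2})\mathrm{Id}$ and $u_\M^T\Sigma_\M^{-1}u_\M\le d^{-1/2}$. With (\ref{eq:pell}), this gives
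\[
\|\Sigma_\M^{-1/2}\mathbf J_{i,\M}\|_{\rm F}\le\sqrt{\frac d{1-d^{-1/2}}}+Cd^{1/4}.
\]
The Fisher information about $\vartheta$ in one received packet therefore has trace at most $(1+Cd^{-1/4})c_i^2K_id^2/\sigma^2$.

Given the past, the choices of the scheme and the erasures have laws that do not depend on $\vartheta$. The scores of the packets are martingale differences, so their informations add. Put
\[
V=\sum\nolimits_iK_i\frac{\cosh^2n\theta_i}{1-q_i},\qquad\mathbf J=\sum\nolimits_i\frac{K_i}Kc_i\mathbf J_i .
\]
For the information $\mathcal I(\vartheta)$ of the whole transcript, and by (\ref{eq:trace}),
\[
\tr\mathcal I\le(1+Cd^{-1/4})\frac{Sd^2V}{\sigma^2},\quad
\tr\mathbf J(x_0)\ge\Big(1-\frac Cd\Big)\frac{dV}K .
\]
The information of the prior has trace $d\pi^2\kappa^{-2}=o(S)$. The van Trees inequality \cite{gill} states that every estimator $\psi$ satisfies
\[
\E\|\psi-\mathbf J(x_0)\vartheta\|^2\ge\frac{(\tr\mathbf J(x_0))^2}{\E\tr\mathcal I+d\pi^2\kappa^{-2}} .
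\]
Since $\Gamma=\sigma^2V/K^2$, the right side is at least $(1-Cd^{-1/4}-o(1))\Gamma/S$.

\emph{Reduction.} Given the output $\hat W$ of a scheme, put $\psi=2\mu(x_0-\hat W)$. Then $\nabla F(\hat W)=\mathbf J(\hat W)\vartheta-\psi$. With constants $C'$ that may depend on $d$, it follows that $\|\hat W-x_0\|\le C'(\|\nabla F(\hat W)\|+\kappa)$. Since $\mathbf J$ is Lipschitz on $\Ball$,
\[
\|\psi-\mathbf J(x_0)\vartheta\|\le(1+C'\kappa)\|\nabla F(\hat W)\|+C'\kappa^2 .
\]
Take $L^2$ norms and use $\kappa^2=o(S^{-1/2})$. The worst-case error is at least the average under the prior, which proves the lower bound.

\section*{Appendix C: Proof of Theorem 2}
Constants here do not depend on $d$ or $S$. We use three classical facts. A polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $T_m(|s|)$ at real $s$ with $|s|\ge1$. It is bounded by $R^m$ on $E_R$. A holomorphic function bounded by $1$ on $E_R$ has $m$-th Chebyshev coefficient at most $2R^{-m}$ in modulus.

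\emph{Gradient estimation.} Let all UEs prune at the rate $\rho$. Fix a small $\delta$, and put
\[
R'=Re^{-2\sqrt\delta}>1,\quad\alpha'=\alpha(\rho,R'),\quad n=\lceil\ln S/\ln R\rceil .
\]
The maximum principle gives $0\le\alpha-\alpha'\le\max_{\partial E_{R'}}\omega$, which tends to $0$ with $\delta$. The hypothesis $d\ge C\ln S$ ensures $d\ge C_0n\delta^{-8}$.

Fix $x\in\Ball$ and $i$, and write $g_m=g_{i,m}$. Since $\E\eta_j^l$ is a polynomial in $a$ of degree at most $l$, the vector $A_ag_m(x)$ is a polynomial in $a$ of degree at most $m+1$. For $a\in[-1,1]$ we have $\eta_j^2\in[0,2]$ and $\E\eta_j^2=1$. By Hoeffding's inequality and (\ref{eq:light}),
\[
\Pr(\|x\odot\eta\|^2>1+\delta)\le e^{-\delta^3d/2}\le3^{-n}.
\]
Restrict $g_m$ to lines through $0$, and use $T_m(\sqrt{1+\delta})\le e^{m\sqrt\delta}$ and $T_m(\sqrt2)\le3^m$. For $m<n$ and $a\in[-1,1]$ this yields
\[
\|A_ag_m(x)\|\le3Ge^{m\sqrt\delta}R^{-m}.
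\]
So for every real unit vector $e$, the polynomial $f_e(a)=\sum_{m<n}\langle e,A_ag_m(x)\rangle$ is bounded on $E_{R'}$ by $3GR\sum_me^{-m\sqrt\delta}\le C$.

Let $1\le N\le S$ and $\gamma=N^{-1/2}$. Write $\|f\|_J$ and $\|f\|_{E_{R'}}$ for supremum norms. For every polynomial $f$, the two-constants theorem \cite{ransford} gives
\[
|f(1)|\le\|f\|_J^{\alpha'}\|f\|_{E_{R'}}^{1-\alpha'}\le\gamma^{\alpha'-1}\|f\|_J+\gamma^{\alpha'}\|f\|_{E_{R'}} .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $J$, of total variation $\|\nu\|\le\gamma^{\alpha'-1}$, such that
\[
\Big|f(1)-\int f\,d\nu\Big|\le\gamma^{\alpha'}\|f\|_{E_{R'}}
\]
for all real polynomials $f$.

Draw $a\propto|\nu|$, run Algorithm~\ref{alg}, and multiply $w$ by $\|\nu\|$ times the sign of $\nu$ at $a$. By (\ref{eq:unb}) and the bound on $f_e$, the bias on $\sum_{m<n}g_m$ is at most $C\gamma^{\alpha'}$. By (\ref{eq:sup}) and (\ref{eq:tau}),
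\[
\E\|w\|_\infty^2\le C\gamma^{2\alpha'-2}S^{\varepsilon'},
\]
where $\varepsilon'\to0$ as $\delta\to0$. Take $\delta$ so small that $\varepsilon'\le1$. The tail $\sum_{m\ge n}g_m$ has norm at most $C/S$ on $\Ball$. It adds at most $C(1+\E\|w\|_\infty)/S\le C\gamma^{\alpha'}$ to the bias. Averaging (\ref{eq:agg}) over $N$ rounds thus estimates $\nabla F(x)$ with an error $\zeta$ satisfying
\begin{equation}\label{eq:mse}
\E\|\zeta\|^2\le CN^{-\alpha'}S^{\varepsilon'} .
\end{equation}

\emph{Upper bounds.} Run $M$ steps of $N=\lfloor S/M\rfloor$ rounds each:
\[
W_{k+1}=\Pi_\Ball\big(W_k-(\nabla F(W_k)+\zeta_k)/\beta\big).
\]
In case (i), with $W^*$ the stationary point,
\[
\|W_{k+1}-W^*\|\le(1-\mu/\beta)\|W_k-W^*\|+\|\zeta_k\|/\beta .
\]
Take $M=\lceil(\beta/\mu)\ln S\rceil$. Minkowski's inequality, smoothness and (\ref{eq:mse}) give $\E\|\nabla F(W_M)\|^2\le CS^{-\alpha'+\varepsilon'}\ln S$. For small $\delta$ and large $S$ this is the upper bound in (i).

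In case (ii), put $D_k=\beta(W_k-W_{k+1})$. The projection satisfies $\langle\nabla F(W_k)+\zeta_k,D_k\rangle\ge\|D_k\|^2$. Smoothness then gives
\[
F(W_{k+1})\le F(W_k)-\|D_k\|^2/(4\beta)+\|\zeta_k\|^2/\beta .
\]
Also $\|\mathcal G(W_k)-D_k\|\le\|\zeta_k\|$, and $F$ varies by at most $C$ on $\Ball$. For $\hat W$ uniform among $W_0,\dots,W_{M-1}$, we get $\E\|\mathcal G(\hat W)\|^2\le C/M+CN^{-\alpha'}S^{\varepsilon'}$. The choice $M=\lceil S^{\alpha/(1+\alpha)}\rceil$ proves (ii).

\emph{Lower bound.} Fix a small $\epsilon>0$. Choose $s>0$ such that $1-2s>\sqrt p$ and $\omega\le\alpha+\epsilon$ on $[1-2s,1]$. For $c\in J$, let $\phi_c$ map $E_R$ conformally onto the unit disc, with $\phi_c(c)=0$ and $\phi_c'(c)>0$. By symmetry it is real on the real axis.

Extended by $1$ on $J$, the function $\omega$ is superharmonic on $E_R$ and vanishes on its boundary. By the Riesz decomposition theorem \cite{ransford},
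\[
\omega=-\ell\int_J\ln|\phi_c|\,d\varpi(c)
\]
for some $\ell>0$ and some probability measure $\varpi$. Choose $k$ points of $J$ whose empirical measures converge weakly to $\varpi$, and let $h_k$ be the product of the corresponding $\phi_c$. Then $|h_k|\le1$ on $E_R$, and $-(\ell/k)\ln|h_k|\to\omega$ locally uniformly on $E_R\setminus J$.

Apply the maximum principle inside a curve that surrounds $J$ closely. For large $k$ we obtain
\[
\|h_k\|_J\le e^{-(1-\epsilon)k/\ell},\qquad\min_{[1-2s,1]}|h_k|\ge e^{-(\alpha+2\epsilon)k/\ell}.
\]
A curve around $[-1,1]$ and Cauchy's estimate show that $h_k$ and $h_k'$ tend to $0$ uniformly on $[-1,1]$. Take $h=h_k$ with $k=\lceil\ell\ln S/(2-4\epsilon)\rceil$. Then $S\|h\|_J^2\to0$, and for some $c_0>0$,
\begin{equation}\label{eq:sep}
h^2\ge c_0S^{-(\alpha+2\epsilon)/(1-2\epsilon)}\quad\text{on }[1-2s,1].
\end{equation}

Give every UE the loss $\mu\|W-(1-s)u\|^2$, where $u=\mathbf 1/\sqrt d$. For one UE $i$ with $\rho_i=\rho$, add
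\[
\pm\frac G4\int_0^{\langle u,W\rangle}h(a)\,da .
\]
Call the two global losses $F^\pm$. The Chebyshev expansion of $h$ and the condition $G\ge4\mu R$ show that both instances satisfy Assumption 3. Since $h$ and $h'$ tend to $0$, both lie in $\mathcal A_R^\mu$ for large $S$.

Let $Z_i$ be $\sigma u/\sqrt{K_i}$ times a standard Gaussian scalar, and let the other UEs be noiseless. By the Cauchy--Schwarz inequality, every admissible $y$ for UE $i$ has $\langle u,y\rangle\in J$. Each of its packets is a known function of one Gaussian variable with mean $\pm Gh(\langle u,y\rangle)/4$ and variance $\sigma^2/K_i$. The Kullback--Leibler divergence between the two transcripts is therefore at most $CS\|h\|_J^2\to0$. For large $S$, their total variation distance is at most $1/2$.

For every $W\in\Ball$,
\begin{align*}
\nabla F^+(W)+\nabla F^-(W)&=4\mu\,(W-(1-s)u),\\
\nabla F^+(W)-\nabla F^-(W)&=\tfrac{GK_i}{2K}\,h(\langle u,W\rangle)\,u .
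\end{align*}
If $\langle u,W\rangle<1-2s$, the first vector has norm at least $4\mu s$. Otherwise (\ref{eq:sep}) applies to the second. In both cases $\|\nabla F^+(W)\|^2+\|\nabla F^-(W)\|^2$ is at least a constant times $S^{-(\alpha+2\epsilon)/(1-2\epsilon)}$. The sum of the two expected errors of any scheme is at least half of this. Taking $\epsilon$ small completes the proof.

\end{document}
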